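\documentclass[12pt]{article}
\usepackage[margin=25truemm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\theoremstyle{definition}
\newtheorem{thm}{Theorem}[section]
\newtheorem{Lemma}{Lemma}[section]
\newtheorem{rem}{Remark}[section]
\numberwithin{equation}{section}
\newcommand{\inp}{\xrightarrow{\mathrm p}}
\newcommand{\ind}{\xrightarrow{\mathrm d}}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\Pb}{\mathbb P}
\newcommand{\TV}{d_{\mathrm{TV}}}
\newcommand{\dH}{d_{\mathrm H}}
\newcommand{\PM}{\operatorname{PM}}

\title{A short proof of the asymptotic normality of adaptive Bayes estimators for jump-diffusions with small noise}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Suzuki, Wakamatsu and Shimizu introduced adaptive Bayes estimators for a discretely observed equation with small Wiener and compound Poisson noises. We give a short, self-contained proof of their asymptotic normality. The whole sample is close in total variation to an explicit Markov chain whose steps are either Gaussian or pure jumps. For this chain the contrast functions have no discretization error, and Laplace's method applies directly. The proof treats one-sided and two-sided jumps together, allows every threshold exponent in $(0,1/2)$, and corrects the limiting covariance in the original statement.
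\end{abstract}

\noindent{\it Key words:} Bayes-type estimator; small noise; threshold filter; Hellinger distance; Laplace's method.\\
{\it MSC2020:} Primary 62M05; Secondary 62F12, 62F15.

\section{Introduction}
Let $X=(X_t)_{t\in[0,1]}$ be the real-valued solution of
\begin{equation}\label{sde}
dX_t=a(X_t,\mu_0)\,dt+\varepsilon b(X_t,\sigma_0)\,dW_t+\varepsilon c(X_{t-},\alpha_0)\,dJ_t,\qquad X_0=x_0,
\end{equation}
where $J_t=\sum_{i\le N_t}V_i$. Here $W$ is a Wiener process, $N$ is a Poisson process of intensity $\lambda$, the $V_i$ have density $f_{\alpha_0}$, and all of these are independent. The unknown $\theta_0=(\sigma_0,\mu_0,\alpha_0)$ lies in $\Theta_1\times\Theta_2\times\Theta_3$, each $\Theta_i\subset\R^{d_i}$ being bounded, open and convex. We observe $X$ at the times $t_k=k/n$, $0\le k\le n$, and let $n\to\infty$, $\varepsilon\to0$ and $\lambda\to\infty$ together.

For ergodic jump-diffusions, threshold estimators go back to Shimizu and Yoshida \cite{SY}, and their Bayes versions to Ogihara and Yoshida \cite{OY}. Adaptive Bayes estimators for diffusions were studied by Yoshida \cite{Y1} and by Uchida and Yoshida \cite{UY}. Kobayashi and Shimizu \cite{KS} treated the maximum contrast estimator for \eqref{sde}. Suzuki, Wakamatsu and Shimizu \cite{SWS} then introduced the estimators considered here, and their main result is asymptotic normality. Their proof, the only one we know, has eleven lemmas. It combines the filter estimates of \cite{KS} with the polynomial type large deviation inequality of \cite{Y1}, for which it needs moment bounds, with rates, on the derivatives of each contrast. The streamlined theory in Yoshida \cite{Y2} also starts from such bounds.

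We approximate the law of the data once, instead of approximating each contrast and its derivatives. Up to a vanishing total variation distance, each increment is either exactly Gaussian or exactly one jump. After this replacement, one martingale central limit theorem and four applications of Laplace's method finish the proof. We need no large deviation inequality, no expansion of conditional moments and no result from \cite{KS} or \cite{SWS}.

Both devices have precedents. Diffusion experiments were compared with Euler schemes by Milstein and Nussbaum \cite{MN}, Genon-Catalot and Lar\'edo \cite{GL} and Mariucci \cite{M1}. Mariucci \cite{M2} replaces Poisson counts by Bernoulli variables, and Cl\'ement \cite{C} derives total variation bounds for L\'evy driven equations from one-step Hellinger bounds. Closest in spirit is the work of Ogihara and Uehara \cite{OU}, who obtain local asymptotic normality for ergodic jump-diffusions from an $L^1$ approximation of the transition density by thresholded no-jump and one-jump parts. Laplace's method for posterior means is classical; see Bickel and Yahav \cite{BY} and, for general contrasts, Chernozhukov and Hong \cite{CH}. Our contribution is the explicit approximation in Lemma \ref{Ltv} and the proof built on it.

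The theorem of \cite{SWS} cannot be proved exactly as printed. Its hypotheses contain misprints, which we list in Remark \ref{compare}. Its covariance for the initial estimator omits the diffusion coefficient. Its covariance for the jump parameter relies on the information identity, which holds in the usual examples but does not follow from the hypotheses. We find the limit law in all cases.

Section 2 fixes notation and assumptions. Section 3 states the theorem and shows by examples that the corrections are needed. The lemmas are stated in Section 4. Section 5 proves first the theorem and then the lemmas.

\section{Assumptions and notations}
\subsection{Notations}
\begin{itemize}
\item We write $a_0=a(\cdot,\mu_0)$, $b_0=b(\cdot,\sigma_0)$, $c_0=c(\cdot,\alpha_0)$, $\dot a=\partial_\mu a(\cdot,\mu_0)$, $\dot b=\partial_\sigma b(\cdot,\sigma_0)$ and $\delta(x,\mu)=a(x,\mu)-a_0(x)$.
\item $V$ has density $f=f_{\alpha_0}$, and $Z$ has the standard normal density $\phi$.
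\item $(x_t)$ solves $dx_t/dt=a_0(x_t)$ from $x_0$, and $\langle g\rangle=\int_0^1g(x_t)\,dt$.
\item $E$ is either $\R$ or $(0,\infty)$. For $y,z\in E$,
\[
\psi(x,y,\alpha)=\log\frac{f_\alpha(y/c(x,\alpha))}{|c(x,\alpha)|},\qquad
\ell(x,z,\alpha)=\psi(x,c_0(x)z,\alpha).
\]
\item $\|\cdot\|_j$ is the $C^j$ norm of a function of the parameter, and $v^{\otimes2}=vv^\top$. The constant $C$ may change from line to line, but does not depend on $n,\varepsilon,\lambda$ or on a starting point.
\item $\TV(P,Q)=\sup_A|P(A)-Q(A)|$ and $\dH^2(P,Q)=1-\int\sqrt{dP\,dQ}$. Inside these distances a random variable stands for its law.
\end{itemize}
The limiting contrasts are
\begin{align*}
Y_0(\mu)&=-\tfrac12\langle\delta(\cdot,\mu)^2\rangle,&
Y_1(\sigma)&=-\tfrac12\langle b_0^2/b(\cdot,\sigma)^2+\log b(\cdot,\sigma)^2\rangle,\\
Y_2(\mu)&=-\tfrac12\langle\delta(\cdot,\mu)^2/b_0^2\rangle,&
Y_3(\alpha)&=\langle\E\,\ell(\cdot,V,\alpha)\rangle.
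\end{align*}
We also put
\begin{align*}
I_0&=\langle\dot a^{\otimes2}\rangle,&
I_1&=2\langle\dot b^{\otimes2}/b_0^2\rangle,&
I_3&=\langle\E[\partial_\alpha\ell(\cdot,V,\alpha_0)^{\otimes2}]\rangle,\\
\Sigma_0&=\langle b_0^2\,\dot a^{\otimes2}\rangle,&
I_2&=\langle\dot a^{\otimes2}/b_0^2\rangle,&
\Gamma&=-\langle\E\,\partial_\alpha^2\ell(\cdot,V,\alpha_0)\rangle,
\end{align*}
and $I(\theta_0)=\operatorname{diag}(I_1,I_2,I_3)$, with the blocks in the order $(\sigma,\mu,\alpha)$.

\subsection{Assumption}
Fix $\rho\in(0,1/2)$ and $0<v_1\le v_2$. These constants will define the threshold.
\begin{itemize}
\item[(H1)] $a_0,b_0,c_0$ are Lipschitz and $b_0\in C^1$. For $0\le j\le4$, $\partial_\mu^ja$ is continuous on $\R\times\overline\Theta_2$ and $\partial_\sigma^jb$ is continuous on $\R\times\overline\Theta_1$. Everywhere $b>0$ and $c\ne0$, with $c>0$ if $E=(0,\infty)$.
\item[(H2)] Every $f_\alpha$ is positive on $E$ and zero elsewhere. Moreover $\E|V|<\infty$, and $f$ has finite variation $\|f\|_{\mathrm{BV}}$ on $\R$.
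\item[(H3)] For $0\le j\le4$, $\partial_\alpha^j\ell$ is continuous on $\R\times E\times\overline\Theta_3$. For every $p\ge1$, $\sup_\alpha\E|\partial_\alpha^j\ell(x,V,\alpha)|^p$ is locally bounded in $x$.
\item[(H4)] Each $Y_i$ attains its maximum over the closed parameter set only at the true value. The matrices $I_0,\dots,I_3$ are positive definite.
\item[(H5)] $(n\varepsilon^2)^{-1}=O(1)$ and $\varepsilon\lambda\to0$.
\item[(H6)] $\lambda\,\Pb(|V|\le\kappa n^{-\rho})\to0$ for some $\kappa>v_2/\min_t|c_0(x_t)|$.
\end{itemize}
The prior densities $\pi_1,\pi_2,\pi_3$ of $\sigma,\mu,\alpha$ are continuous and positive at the true values. By (H5),
\begin{equation}\label{rates}
n^{-1/2}\le C\varepsilon,\qquad \lambda/n\le C\varepsilon,
\end{equation}
and we may suppose that $\varepsilon\le1\le\lambda<n$.

\begin{rem}\label{compare}
These conditions follow from the hypotheses of \cite[Theorem 3.1]{SWS}, labelled (A1)--(A10) there, once three misprints are read as follows.
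\begin{itemize}
\item[(a)] As printed, (A5) asks a smooth function to decrease linearly away from an interior maximum, which is impossible. We read it as the usual bound $Y_i(\vartheta)-Y_i(\vartheta_0)\le-\chi_i|\vartheta-\vartheta_0|^2$.
\item[(b)] In (A8) the second argument of $\psi$ is printed once as $y$ and once as $c(x,y)$. We read $c_0(x)y$, as in the definition of $I_3$, in \cite{KS}, and in the conclusion of \cite[Lemma 5.11]{SWS}, where (A8) is applied.
\item[(c)] The small jump condition is printed with $\kappa=4v_2/\sup_t|c_0(x_t)|$. It comes from \cite{KS}, where the denominator is a lower bound for $|c|$, and we read it with the infimum. Under (A6) this makes no difference. Under (A7) the printed version is insufficient; see Section \ref{exsup}.
\end{itemize}
Bounded parameter sets and $c>0$ for one-sided jumps are conventions of \cite{KS}. They are left implicit in \cite{SWS}, as is the regularity of the priors.

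Now (A1)--(A3) give (H1), (A8) gives (H3), (A5) and (A10) give (H4), and (A9) gives (H5). In (H2) only the finite variation needs an argument. Since $f(z)=|c_0(x_0)|\exp\psi(x_0,c_0(x_0)z,\alpha_0)$ on $E$, we have $f\in C^1(E)$ and
\[
\int_E|f'(z)|\,dz=|c_0(x_0)|\;\E|\partial_y\psi(x_0,c_0(x_0)V,\alpha_0)|.
\]
This is finite by (A4) and (A6), or by (A7)(2) with $C_1=c_0(x_0)$ and $C_2=0$. In the second case $f(0+)$ is therefore finite. So $\|f\|_{\mathrm{BV}}<\infty$ in both cases.
\end{rem}

\section{Main results}
\subsection{Main theorem}
We recall the estimators of \cite{SWS}. Let $\Delta_kX=X_{t_k}-X_{t_{k-1}}$, and let $v_{nk}$ be random variables with values in $[v_1,v_2]$. Put
\[
D_k=\begin{cases}
\{|\Delta_kX|\ge\varepsilon v_{nk}n^{-\rho}\}&\text{if }E=\R,\\
\{\Delta_kX\ge\varepsilon v_{nk}n^{-\rho}\}&\text{if }E=(0,\infty).
\end{cases}
\]
The contrast functions are
\begin{align*}
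\Psi^{(0)}(\mu)&=-\frac n{2\varepsilon^2}\sum_{k=1}^n\big|\Delta_kX-\tfrac1na(X_{t_{k-1}},\mu)\big|^2\,\mathbf 1_{D_k^c},\\
\Psi^{(1)}(\sigma,\mu)&=-\frac12\sum_{k=1}^n\bigg\{\frac{n|\Delta_kX-\frac1na(X_{t_{k-1}},\mu)|^2}{\varepsilon^2b(X_{t_{k-1}},\sigma)^2}+\log b(X_{t_{k-1}},\sigma)^2\bigg\}\mathbf 1_{D_k^c},\\
\Psi^{(2)}(\alpha)&=\sum_{k=1}^n\psi(X_{t_{k-1}},\Delta_kX/\varepsilon,\alpha)\,\mathbf 1_{D_k}.
\end{align*}
Write $\PM(\Phi,\pi)=\int\vartheta e^{\Phi(\vartheta)}\pi(\vartheta)\,d\vartheta\big/\int e^{\Phi(\vartheta)}\pi(\vartheta)\,d\vartheta$ for a posterior mean. The initial and adaptive Bayes estimators are
\begin{align*}
\widehat\mu^{(0)}&=\PM(\Psi^{(0)},\pi_2),&
\widehat\sigma&=\PM(\Psi^{(1)}(\cdot,\widehat\mu^{(0)}),\pi_1),\\
\widehat\mu&=\PM(\Psi^{(1)}(\widehat\sigma,\cdot),\pi_2),&
\widehat\alpha&=\PM(\Psi^{(2)},\pi_3).
\end{align*}

\begin{thm}\label{main}
Suppose (H1)--(H6). Then $\Gamma\ge I_3$,
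\begin{equation}\label{init}
\varepsilon^{-1}(\widehat\mu^{(0)}-\mu_0)\ind\mathcal N(0,I_0^{-1}\Sigma_0I_0^{-1}),
\end{equation}
and
\begin{equation}\label{adapt}
\begin{pmatrix}\sqrt n(\widehat\sigma-\sigma_0)\\ \varepsilon^{-1}(\widehat\mu-\mu_0)\\ \sqrt\lambda(\widehat\alpha-\alpha_0)\end{pmatrix}
\ind\mathcal N\big(0,\operatorname{diag}(I_1^{-1},\,I_2^{-1},\,\Gamma^{-1}I_3\Gamma^{-1})\big).
\end{equation}
Under the information identity $\Gamma=I_3$, the last limit is $\mathcal N(0,I(\theta_0)^{-1})$.
\end{thm}

\begin{rem}
The covariances printed in \cite{SWS} are $I_0^{-1}$ and $I(\theta_0)^{-1}$. Since weak limits are unique, Theorem \ref{main} gives each of these assertions whenever it is true. The first requires $\Sigma_0=I_0$, as when $b_0\equiv1$. The identity $\Gamma=I_3$ is used without comment in \cite[Lemma 5.8]{SWS}. It holds if $\int_Ee^{\psi(x,y,\alpha)}dy=1$ can be differentiated twice under the integral sign. We do not need (A7)(1), the restriction $\rho<1/(4q)$ for one-sided jumps, or the extra exponent in (A9).
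\end{rem}

\subsection{Examples}
Nothing in this subsection is used in the proof of Theorem \ref{main}.

\subsubsection{Normal, gamma and inverse Gaussian jumps}
These are the examples of \cite{SWS}. Each is an exponential family that is stable under multiplication by $c(x,\alpha)$, and the natural parameter lies in the interior of its domain. Differentiation under the integral sign is therefore allowed, and the limit in \eqref{adapt} is $\mathcal N(0,I(\theta_0)^{-1})$. The correction in \eqref{init} is needed even here. For $a(x,\mu)=\mu$ and $b(x,\sigma)=\sigma$, the limiting variance is $\sigma_0^2$, whereas $I_0^{-1}=1$. We keep these $a$ and $b$ in the next two examples.

\subsubsection{Failure of the information identity}
Take $c=1$, $\Theta_3=(-\frac12,\frac12)$, $\alpha_0=0$, $f_0=\phi$, and
\[
f_\alpha(z)=(1-\alpha^2)\phi(z-\alpha)+\alpha^2\phi(z-1/\alpha),\qquad\alpha\ne0.
\]
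Then $\log f_\alpha(z)=\log(1-\alpha^2)+\log\phi(z-\alpha)+\log(1+e^T)$, where
\[
T=\log\frac{\alpha^2}{1-\alpha^2}+z(\alpha^{-1}-\alpha)-\frac{\alpha^{-2}-\alpha^2}2.
\]
The term $\log(1+e^T)$ and each of its derivatives in $(z,\alpha)$ are bounded by $\min(1,e^T)$ times a polynomial in $|z|$ and $1/|\alpha|$. Either $1/|\alpha|\le4|z|$, or $e^T\le Ce^{-1/(4\alpha^2)}$. So this term is smooth and vanishes to all orders at $\alpha=0$, and its derivatives grow polynomially in $z$, uniformly in $\alpha$. Thus (A6) and (A8) hold. The mean $\alpha(2-\alpha^2)$ identifies $\alpha_0$. Here $I_3=1$ and $\Gamma=3$, so the limiting variance of $\sqrt\lambda\,\widehat\alpha$ is $1/9$ rather than $1$.

\subsubsection{The constant in the small jump condition}\label{exsup}
Under (A6), $f$ is continuous and positive at $0$, so the limit in (H6) means $\lambda n^{-\rho}\to0$ whatever $\kappa$ is. For one-sided jumps the constant can matter.

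Let $x_0=0$ and $\mu_0=1$. Let $c=c(x)$ be smooth and nondecreasing, equal to $1/4$ for $x\le1/2$ and to $4$ for $x\ge1$. Put $z_j=2^{-4^j}$ for $j\ge1$. Choose a smooth $w:(0,\infty)\to[2,7]$ with $|w'(z)|\le C/z$, equal to $2$ on each $[2z_j,3z_j]$ and to $7$ outside $\bigcup_j[z_j,4z_j]$. Let $f_\alpha(z)=z^{w(z)}e^{\alpha z-\Lambda(\alpha)}$ for $z>0$, where $\Lambda$ normalizes, $\Theta_3=(-3,-1)$ and $\alpha_0=-2$. Take
\[
\rho=1/16,\qquad v_{nk}=v_1=v_2=1,\qquad n=z_j^{-16},\qquad\varepsilon=z_j^8,\qquad\lambda=z_j^{-7}.
\]
Then (A7) holds with $q=2$, and (A8) and (A9) hold. So does the printed small jump condition, since $\lambda\Pb(V\le z_j)\le C\lambda(z_j^8+z_{j+1}^3)\to0$.

We use the chain $\xi$ of Section 4. By Lemma \ref{Ltv} and the parts of Lemma \ref{Lfilter} that do not need (H6), we may take the data to be $\xi$ and $D_k=\{B_k=1,\ c(\xi_{k-1})V_k\ge z_j\}$. The normalized score is $S=\lambda^{-1/2}\sum_k\mathbf 1_{D_k}(V_k-\E V)$. Its martingale part is $O_p(1)$, and its compensator is
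\[
\frac{\sqrt\lambda}n\sum_k\int_0^{z_j/c(\xi_{k-1})}(\E V-z)f(z)\,dz.
\]
For large $j$ all these integrals are nonnegative, and those with $\xi_{k-1}\le1/2$ exceed $z_j^3/C$. As $\sqrt\lambda z_j^3\to\infty$, we get $S\inp\infty$. Also $\lambda^{-1}\partial_\alpha^2\Psi^{(2)}\inp-\Lambda''$ uniformly. Subtract from $\Psi^{(2)}$ the linear function that changes $S$ into a given constant $R$. On $\{S\ge R\}$ this lowers the posterior mean, so Lemma \ref{Llap} gives $\sqrt\lambda(\widehat\alpha-\alpha_0)\ge R/\Lambda''(\alpha_0)+o_p(1)$. Hence $\sqrt\lambda(\widehat\alpha-\alpha_0)\inp\infty$.

\section{Lemma}
We first localize. Choose a compact interval $K$ whose interior contains the path $\{x_t\}$. Under (H6), take it so small that $\kappa\min_K|c_0|>v_2$. Let $\varphi:\R\to K$ be smooth, with bounded derivative, and equal to the identity near the path. The \emph{localized model} is obtained by replacing $x$ with $\varphi(x)$ in $a,b,c$, both in \eqref{sde} and in the contrasts. This changes neither $(x_t)$ nor the limiting quantities of Section 2.

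In the localized model, $a_0,b_0,c_0$ are bounded and Lipschitz, and $b$ and $|c_0|$ are bounded away from zero. The derivatives in (H1) and the moments in (H3) are bounded uniformly in $x$. Throughout this section we work in that model and assume (H1), (H2) and (H5).

Let $B_k,Z_k,V_k$ ($1\le k\le n$) be independent, with $B_k\sim\mathrm{Bernoulli}(\lambda/n)$, $Z_k\sim\phi$ and $V_k\sim f$. Define $\xi_0=x_0$ and
\begin{equation}\label{chain}
\xi_k-\xi_{k-1}=\begin{cases}
n^{-1}a_0(\xi_{k-1})+\varepsilon n^{-1/2}b_0(\xi_{k-1})Z_k&\text{if }B_k=0,\\
\varepsilon c_0(\xi_{k-1})V_k&\text{if }B_k=1.
\end{cases}
\end{equation}
The first two lemmas reduce the theorem to this chain.

\begin{Lemma}\label{Ltv}
$\TV\big((X_{t_k})_{k=0}^n,(\xi_k)_{k=0}^n\big)\le C\sqrt{\varepsilon\lambda}$.
\end{Lemma}

\begin{Lemma}\label{Lfilter}
We have $\sup_t|X_t-x_t|\inp0$ and $\max_k|\xi_k-x_{t_k}|\inp0$. Moreover, with probability tending to one:
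\begin{itemize}
\item[(1)] $|\xi_k-\xi_{k-1}|<\varepsilon v_1n^{-\rho}$ for all $k$ with $B_k=0$;
\item[(2)] under (H6), $|\xi_k-\xi_{k-1}|>\varepsilon v_2n^{-\rho}$ for all $k$ with $B_k=1$.
\end{itemize}
\end{Lemma}

The next two lemmas serve for all four estimators. In both, $\Xi\subset\R^d$ is a bounded open convex parameter set.

\begin{Lemma}\label{Llln}
Let $(\chi_k,\zeta_k,m)$ be either $(1-B_k,Z_k,n)$ or $(B_k,V_k,\lambda)$. For $0\le j\le4$ and $\vartheta\in\overline\Xi$, suppose that $\partial_\vartheta^jg(x,z,\vartheta)$ is jointly continuous and that $\sup_{x,\vartheta}\E|\partial_\vartheta^jg(x,\zeta_1,\vartheta)|^p<\infty$ for all $p\ge1$. Put
\[
\bar g(x,\vartheta)=\E g(x,\zeta_1,\vartheta),\qquad T(\vartheta)=\sum_{k=1}^n\chi_k\,g(\xi_{k-1},\zeta_k,\vartheta).
\]
Then $\partial_\vartheta^j\bar g=\E\partial_\vartheta^jg$ is continuous for $j\le 4$, and $\|T/m-\langle\bar g\rangle\|_3\inp0$. If $\bar g\equiv0$, then $\|T\|_3=O_p(\sqrt m)$.
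\end{Lemma}

\begin{Lemma}[Laplace's method]\label{Llap}
Let $Y\in C^2(\overline\Xi)$ attain its maximum only at $\vartheta_0\in\Xi$, with $H=-\partial^2Y(\vartheta_0)$ positive definite. Let $\pi$ be a probability density on $\Xi$ that is continuous and positive at $\vartheta_0$. Let $r=r_n\to\infty$, and let $\Phi=\Phi_n$ be random functions in $C^2(\overline\Xi)$ with
\[
S:=r^{-1}\partial\Phi(\vartheta_0)=O_p(1),\qquad
\eta:=\sup_{\overline\Xi}|r^{-2}\partial^2\Phi-\partial^2Y|\inp0.
\]
Then $r(\PM(\Phi,\pi)-\vartheta_0)=H^{-1}S+o_p(1)$.
\end{Lemma}

Lemma \ref{Ltv} rests on two one-step estimates.

\begin{Lemma}\label{Lgauss}
Let $\tilde X^y$ solve $d\tilde X=a_0(\tilde X)\,dt+\varepsilon b_0(\tilde X)\,dW$ from $y$. For all $x,y\in\R$ and $0<t\le1/n$,
\[
\dH\big(\tilde X^y_t,\ y+ta_0(x)+\varepsilon\sqrt t\,b_0(x)Z\big)\le C\big(|y-x|+\varepsilon\sqrt t\big).
\]
\end{Lemma}

\begin{Lemma}\label{Laff}
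For $r>0$, $s\in\R$ and $L>0$,
\[
\TV(rV+s,V)\le|r-1|+L^{-1}\E|V|+2\|f\|_{\mathrm{BV}}\big(L|r-1|+|s|\big).
\]
\end{Lemma}

\section{Proof}
\subsection{Standard facts}
Besides It\^o's formula, Girsanov's theorem and the inequalities of Doob and Gronwall, we use the following.
\begin{itemize}
\item[(F1)] $\dH$ and $\TV$ are metrics that do not increase under measurable maps, and $\TV$ is jointly convex. Also $\dH^2\le\TV\le\sqrt2\,\dH$ and $2\dH^2(P,Q)\le\int\log(dP/dQ)\,dP$.
\item[(F2)] Rosenthal's inequality \cite[Theorem 2.12]{HH}. Let $u_k$ be martingale differences, and let $\E_{k-1}$ denote conditional expectation given the past. For $p\ge2$,
\[
\E\Big|\sum_ku_k\Big|^p\le C_p\Big\{\E\Big(\sum_k\E_{k-1}|u_k|^2\Big)^{p/2}+\sum_k\E|u_k|^p\Big\}.
\]
\item[(F3)] Sobolev's inequality \cite[Theorem 4.12]{AF}. If $\Xi\subset\R^d$ is bounded, open and convex and $p>d$, then $\|g\|_3^p\le C\sum_{j\le4}\int_\Xi|\partial^jg|^p$ for $g\in C^4(\overline\Xi)$.
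\item[(F4)] The martingale central limit theorem \cite[Section 3.2]{HH}. If an array of vector martingale differences satisfies $\sum_k\E_{k-1}u_{nk}^{\otimes2}\inp\Sigma$ with $\Sigma$ nonrandom, and $\sum_k\E|u_{nk}|^4\to0$, then $\sum_ku_{nk}\ind\mathcal N(0,\Sigma)$.
\end{itemize}

\subsection{Proof of Main Theorem}
\begin{proof}[Proof of Theorem \ref{main}]
\emph{Step 1: reduction to the chain.}
By Lemma \ref{Lfilter}, with probability tending to one the localized solution stays in a neighbourhood of the path on which $\varphi$ is the identity. By pathwise uniqueness it then equals the original solution and gives the same estimators. So we may work in the localized model.

If no increment has modulus in $[\varepsilon v_1n^{-\rho},\varepsilon v_2n^{-\rho}]$, the indicators $\mathbf 1_{D_k}$ do not depend on the $v_{nk}$. This event has probability tending to one for $\xi$ by Lemma \ref{Lfilter}, and hence for $(X_{t_k})$ by Lemma \ref{Ltv}. So we may take $v_{nk}=v_2$. The estimators are then Borel functions of the sample, and Lemma \ref{Ltv} lets us replace the sample by $\xi$. Finally, Lemma \ref{Lfilter} lets us replace every $\mathbf 1_{D_k}$ by $B_k$; note that $c_0V_k>0$ when $E=(0,\infty)$.

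Write $\sum'$ for a sum over the $k$ with $B_k=0$, and evaluate coefficients at $x=\xi_{k-1}$. Substituting \eqref{chain} gives the exact formulas
\begin{equation}\label{exact}
\Psi^{(1)}(\sigma,\mu)=G(\sigma)+\varepsilon^{-1}M(\sigma,\mu)-\varepsilon^{-2}A(\sigma,\mu),\qquad
\Psi^{(2)}(\alpha)=\sum_kB_k\,\ell(\xi_{k-1},V_k,\alpha),
\end{equation}
where
\begin{gather*}
G(\sigma)=-\frac12{\sum}'\Big\{\frac{b_0^2Z_k^2}{b(\sigma)^2}+\log b(\sigma)^2\Big\},\\
M(\sigma,\mu)=\frac1{\sqrt n}{\sum}'\frac{b_0\,\delta(\mu)}{b(\sigma)^2}Z_k,\qquad
A(\sigma,\mu)=\frac1{2n}{\sum}'\frac{\delta(\mu)^2}{b(\sigma)^2}.
\end{gather*}
Put $\bar A(\sigma,\mu)=\frac12\langle\delta(\cdot,\mu)^2/b(\cdot,\sigma)^2\rangle$. Lemma \ref{Llln} gives
\begin{equation}\label{unif}
\|M\|_3=O_p(1),\qquad
\|A-\bar A\|_3+\|G/n-Y_1\|_3+\|\Psi^{(2)}/\lambda-Y_3\|_3\inp0.
\end{equation}
The same decomposition and bounds hold for $\Psi^{(0)}$, with $b(\sigma)$ replaced by $1$ and $\bar A$ by $-Y_0$.

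\medskip
\emph{Step 2: scores and Hessians.}
Direct differentiation shows that $-\partial^2Y_i=I_i$ at the true value for $i=0,1,2$. Lemma \ref{Llln} gives $-\partial^2Y_3(\alpha_0)=\Gamma$.

Fix $x$ and $u\in\R^{d_3}$, and put $L_s=\ell(x,V,\alpha_0+su)-\ell(x,V,\alpha_0)$ for small $|s|$. Each $e^{\psi(x,\cdot,\alpha)}$ is a probability density on $E$, and for $\alpha=\alpha_0$ it is the density of $c_0(x)V$. Hence $\E e^{L_s}=1$, and
\[
-\E L_s=\E[e^{L_s}-1-L_s]\ge0.
\]
So $\E L_s$ is maximal at $s=0$, which gives $\E\partial_\alpha\ell(x,V,\alpha_0)=0$. Dividing the display by $s^2/2$ and applying Fatou's lemma, we get
\[
-u^\top\E\partial_\alpha^2\ell(x,V,\alpha_0)\,u\ge\E(u^\top\partial_\alpha\ell(x,V,\alpha_0))^2.
\]
Thus $\Gamma\ge I_3$, and $\Gamma$ is positive definite.

The following are therefore sums of martingale differences:
\begin{align*}
S_0&=\frac1{\sqrt n}{\sum}'b_0\,\dot a\,Z_k,&
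S_1&=\frac1{\sqrt n}{\sum}'\frac{\dot b}{b_0}(Z_k^2-1),\\
S_2&=\frac1{\sqrt n}{\sum}'\frac{\dot a}{b_0}Z_k,&
S_3&=\frac1{\sqrt\lambda}\sum_kB_k\,\partial_\alpha\ell(\xi_{k-1},V_k,\alpha_0).
\end{align*}
The fourth moments of their terms add up to $O(1/n+1/\lambda)$. Up to a factor tending to one, their summed conditional covariances are averages over $k$ of continuous functions of $\xi_{k-1}$ (for $S_3$, continuity comes from Lemma \ref{Llln}). By Lemma \ref{Lfilter} these converge in probability to $\Sigma_0,I_1,I_2,I_3$, respectively. The conditional cross-covariances of $S_1,S_2,S_3$ vanish, because $\E[Z(Z^2-1)]=0$ and $B_k(1-B_k)=0$. By (F4),
\begin{equation}\label{clt}
S_0\ind\mathcal N(0,\Sigma_0),\qquad(S_1,S_2,S_3)\ind\mathcal N(0,I(\theta_0)).
\end{equation}

\medskip
\emph{Step 3: the four posterior means.}
We apply Lemma \ref{Llap} four times, using \eqref{exact} and \eqref{unif}. Note that $M$, $A$ and $\partial_\mu A$ vanish at $\mu=\mu_0$.

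First, $\varepsilon\partial_\mu\Psi^{(0)}(\mu_0)=S_0$ and $\varepsilon^2\partial_\mu^2\Psi^{(0)}\inp\partial^2Y_0$ uniformly. Hence
\[
\varepsilon^{-1}(\widehat\mu^{(0)}-\mu_0)=I_0^{-1}S_0+o_p(1).
\]

Second, $\tau:=\varepsilon^{-1}|\widehat\mu^{(0)}-\mu_0|$ is now $O_p(1)$, and the mean value theorem in $\mu$ gives
\[
\|\Psi^{(1)}(\cdot,\widehat\mu^{(0)})-G\|_2\le C(\tau\|M\|_3+\tau^2)=O_p(1).
\]
Since $n^{-1/2}\partial_\sigma G(\sigma_0)=S_1$, the lemma with $r=\sqrt n$ and $Y=Y_1$ yields
\[
\sqrt n(\widehat\sigma-\sigma_0)=I_1^{-1}S_1+o_p(1).
\]

Third, $\widehat\sigma\inp\sigma_0$ and $\|M\|_3=O_p(1)$ imply
\begin{align*}
\varepsilon\partial_\mu\Psi^{(1)}(\widehat\sigma,\mu_0)&=\partial_\mu M(\widehat\sigma,\mu_0)=S_2+o_p(1),\\
\varepsilon^2\partial_\mu^2\Psi^{(1)}(\widehat\sigma,\cdot)&=\partial_\mu^2(\varepsilon M-A)(\widehat\sigma,\cdot)\inp-\partial_\mu^2\bar A(\sigma_0,\cdot)=\partial^2Y_2
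\end{align*}
uniformly. Hence $\varepsilon^{-1}(\widehat\mu-\mu_0)=I_2^{-1}S_2+o_p(1)$.

Fourth, $\lambda^{-1/2}\partial_\alpha\Psi^{(2)}(\alpha_0)=S_3$, so $\sqrt\lambda(\widehat\alpha-\alpha_0)=\Gamma^{-1}S_3+o_p(1)$.

These four expansions and \eqref{clt} prove the theorem.
\end{proof}

\subsection{Proof of Lemmas \ref{Ltv}--\ref{Llap}}
\begin{proof}[Proof of Lemma \ref{Ltv}]
Both sequences are Markov chains. Let $P$ and $Q$ be their one-step laws from a point $x$. For $i=0,1$, let $P^i$ and $Q^i$ be these laws given $N_{1/n}=i$ and $B_1=i$, respectively. Lemma \ref{Lgauss} with $y=x$ gives
\begin{equation}\label{zero}
\dH^2(P^0,Q^0)\le C\varepsilon^2/n.
\end{equation}

For $P^1$, condition also on the jump time $s\in(0,1/n)$, and put $t=1/n-s$. The process diffuses to $x'=\tilde X^x_s$, jumps to $y=x'+\varepsilon c_0(x')V$, and diffuses for a further time $t$. By \eqref{rates},
\[
\E|x'-x|\le C(n^{-1}+\varepsilon n^{-1/2})\le C\varepsilon^2,\qquad\E|y-x|\le C\varepsilon.
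\]
Apply Lemma \ref{Lgauss} given $(x',V)$. By (F1), the end point is within total variation distance $C\varepsilon$ of
\[
y+ta_0(x)+\varepsilon\sqrt t\,b_0(x)Z=x+\varepsilon c_0(x)(R_1V+R_2),
\]
where $x',V,Z$ are independent and
\[
R_1=\frac{c_0(x')}{c_0(x)}>0,\qquad
R_2=\frac{x'-x+ta_0(x)+\varepsilon\sqrt t\,b_0(x)Z}{\varepsilon c_0(x)}.
\]
The pair $(R_1,R_2)$ is independent of $V$, with $\E|R_1-1|\le C\varepsilon^2$ and $\E|R_2|\le C\varepsilon$. Lemma \ref{Laff} with $L=1/\varepsilon$, applied given this pair, shows that $\TV(R_1V+R_2,V)\le C\varepsilon$. Since $Q^1$ is the law of $x+\varepsilon c_0(x)V$, averaging over $s$ gives
\begin{equation}\label{one}
\dH^2(P^1,Q^1)\le\TV(P^1,Q^1)\le C\varepsilon.
\end{equation}

Put $q=\lambda/n$. Since $e^{-q}\ge1-q$, we have $P\ge(1-q)(P^0+qP^1)$. Also $Q\ge(1-q)(Q^0+qQ^1)$. The Cauchy--Schwarz inequality, \eqref{zero} and \eqref{one} give
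\begin{align*}
\int\sqrt{dP\,dQ}&\ge(1-q)\Big\{\int\sqrt{dP^0dQ^0}+q\int\sqrt{dP^1dQ^1}\Big\}\\
&\ge1-q^2-C\varepsilon^2/n-Cq\varepsilon\ \ge\ 1-C\varepsilon\lambda/n,
\end{align*}
where the last step uses \eqref{rates}. This bound is uniform in $x$. For the laws of the two paths, the corresponding integrand is the product of the $n$ one-step integrands. Integrating out the coordinates from last to first, we find that the integral is at least $(1-C\varepsilon\lambda/n)^n\ge1-C\varepsilon\lambda$. So the paths satisfy $\dH^2\le C\varepsilon\lambda$, and (F1) concludes the proof.
\end{proof}

\begin{proof}[Proof of Lemma \ref{Lfilter}]
Gronwall's inequality gives
\[
\sup_t|X_t-x_t|\le C\varepsilon\Big(\sup_t\Big|\int_0^tb_0(X_s)\,dW_s\Big|+\sum_{i\le N_1}|V_i|\Big).
\]
The right side has mean at most $C\varepsilon(1+\lambda)\to0$. Lemma \ref{Ltv} transfers the convergence to $\xi$.

If $B_k=0$, then $|\xi_k-\xi_{k-1}|\le C\varepsilon n^{-1/2}(1+|Z_k|)$ by \eqref{rates}. So (1) fails with probability at most $n\Pb(C(1+|Z|)\ge v_1n^{1/2-\rho})\to0$. Since $\kappa|c_0|>v_2$ everywhere, (2) fails with probability at most $\lambda\Pb(|V|\le\kappa n^{-\rho})\to0$.
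\end{proof}

\begin{proof}[Proof of Lemma \ref{Llln}]
Uniform integrability makes $\E\partial_\vartheta^jg$ continuous in $(x,\vartheta)$. Fubini's theorem along segments then identifies it with $\partial_\vartheta^j\bar g$. Write
\[
T(\vartheta)=T^*(\vartheta)+\E\chi_1\sum_k\bar g(\xi_{k-1},\vartheta).
\]
For $j\le4$, $\partial^jT^*(\vartheta)$ is a sum of $n$ martingale differences. For each $p\ge2$, their conditional $p$th absolute moments are at most $C\E\chi_1\le Cm/n$. By (F2), $\E|\partial^jT^*(\vartheta)|^p\le C(m^{p/2}+m)\le Cm^{p/2}$ uniformly in $\vartheta$. Taking $p>d$ in (F3) gives $\|T^*\|_3=O_p(\sqrt m)$.

Finally, $n\E\chi_1/m\to1$. By Lemma \ref{Lfilter} and uniform continuity on compact sets, $n^{-1}\sum_k\partial_\vartheta^j\bar g(\xi_{k-1},\vartheta)\inp\langle\partial_\vartheta^j\bar g(\cdot,\vartheta)\rangle$ uniformly in $\vartheta$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{Llap}]
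We may take $\vartheta_0=0$ and $\Phi(0)=Y(0)=0$. Taylor's formula near $0$ and compactness elsewhere give $\nu>0$ such that $Y(\vartheta)\le-2\nu|\vartheta|^2$ on $\overline\Xi$.

Suppose first that the $\Phi_n$ are nonrandom and that $S\to s$. Taylor's formula for $\Phi-r^2Y$ gives
\[
|\Phi(u/r)-S^\top u-r^2Y(u/r)|\le\eta|u|^2,\qquad u\in r\Xi.
\]
Hence $\Phi(u/r)\to s^\top u-\frac12u^\top Hu$ for each $u$, and eventually $\Phi(u/r)\le C|u|-\nu|u|^2$ on all of $r\Xi$. Now
\[
r\PM(\Phi,\pi)=\frac{\int_{r\Xi}u\,e^{\Phi(u/r)}\pi(u/r)\,du}{\int_{r\Xi}e^{\Phi(u/r)}\pi(u/r)\,du}.
\]
Choose $\gamma>0$ such that $\pi$ is bounded on $\{|\vartheta|\le\gamma\}$. The region $|u|>\gamma r$ contributes at most $Cr^{d+1}e^{Cr-\nu\gamma^2r^2}\to0$ to each integral. Dominated convergence applies on the rest. So the ratio tends to $H^{-1}s$, the mean of $\mathcal N(H^{-1}s,H^{-1})$.

It follows that for all $L,\beta>0$ there is $\beta'>0$ such that, for any nonrandom $\Phi$ and $r$,
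\[
|S|\le L\ \text{ and }\ \eta+r^{-1}\le\beta'\quad\Longrightarrow\quad|r\PM(\Phi,\pi)-H^{-1}S|\le\beta.
\]
Indeed, a sequence of counterexamples with $\beta'\to0$ would have a subsequence along which $S$ converges. Applying this implication to each realization proves the random case.
\end{proof}

\subsection{Proof of Lemmas \ref{Lgauss} and \ref{Laff}}
\begin{proof}[Proof of Lemma \ref{Lgauss}]
Put $h=\varepsilon\sqrt t$ and $\eta=|y-x|+h$. By \eqref{rates}, $t/h\le C$. The process $U_s=(\tilde X^y_{ts}-y)/h$, $0\le s\le1$, solves
\[
dU_s=(t/h)\,a_0(y+hU_s)\,ds+b_0(y+hU_s)\,dW'_s,\qquad U_0=0,
\]
for a Wiener process $W'$, so $\E U_s^2\le C$. We must compare $U_1$ with $b_0(x)(Z+\bar\beta)$, where $\bar\beta=(t/h)a_0(x)/b_0(x)$ is bounded.

Take the Lamperti transform $F(u)=\int_0^udv/b_0(y+hv)$. By It\^o's formula,
\[
F(U_1)=W'_1+\int_0^1\beta_s\,ds,\qquad
\beta_s=\Big(\frac th\,\frac{a_0}{b_0}-\frac h2\,b_0'\Big)(y+hU_s).
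\]
The process $\beta$ is bounded, and $|\beta_s-\bar\beta|\le C\eta(1+|U_s|)$. Girsanov's theorem gives a measure $\Pb'$ under which $F(U_1)\sim\mathcal N(\bar\beta,1)$, with
\[
\E\log\frac{d\Pb}{d\Pb'}=\frac12\,\E\int_0^1(\beta_s-\bar\beta)^2ds\le C\eta^2.
\]
By (F1), $U_1$ is within Hellinger distance $C\eta$ of the density $p_1=\phi(F-\bar\beta)F'$.

The density of $b_0(x)(Z+\bar\beta)$ is $p_0=\phi(F_0-\bar\beta)F_0'$, where $F_0(u)=u/b_0(x)$. Both $F'$ and $F_0'$ lie in $[1/C,C]$. Since $1/b_0$ is Lipschitz,
\[
|F'(u)-F_0'(u)|+|F(u)-F_0(u)|\le C\eta(1+u^2).
\]
Every number between $F(u)$ and $F_0(u)$ has modulus at least $|u|/C$. The mean value theorem for $(v,w)\mapsto\sqrt{\phi(v-\bar\beta)w}$ therefore gives
\[
\big|\sqrt{p_1(u)}-\sqrt{p_0(u)}\big|\le C\eta\,e^{-u^2/C}.
\]
So $\dH^2(p_1,p_0)=\frac12\int(\sqrt{p_1}-\sqrt{p_0})^2\le C\eta^2$, and the triangle inequality finishes the proof.
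\end{proof}

\begin{proof}[Proof of Lemma \ref{Laff}]
A change of variables gives
\[
\TV(rV+s,V)=\int\big(f(v)-rf(rv+s)\big)_+\,dv.
\]
The region $|v|>L$ contributes at most $\Pb(|V|>L)\le\E|V|/L$. Let $\omega(v)$ be the variation of $f$ on $(-\infty,v]$, and put $\eta=L|r-1|+|s|$. For $|v|\le L$ the integrand is at most
\[
|r-1|f(v)+|f(v)-f(rv+s)|\le|r-1|f(v)+\omega(v+\eta)-\omega(v-\eta).
\]
The integral of the right side over $\R$ is $|r-1|+2\eta\|f\|_{\mathrm{BV}}$.
\end{proof}

\end{document}
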